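# An angle criterion for asynchronous parallel multisplitting methods for non-Hermitian positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two asynchronous parallel multisplitting methods for non-Hermitian positive definite systems $Ax=b$. Each processor keeps a full approximate solution, corrects it on a subspace, and averages the vectors it receives. The weights are scalars that form an irreducible stochastic matrix $Q$. Delays may be unbounded, provided old data are eventually replaced. Let $\alpha$ and $\psi$ be the opening angle of the numerical range of $A$ and the sector half-angle of $I-Q$. With exact local solves, we prove convergence for every spanning family of subspaces if $\alpha+\psi<\pi/2$. If $\alpha+\psi>\pi/2$, even the synchronous method diverges for some spanning family of complex subspaces. With Hermitian splittings, we prove convergence for every positive definite $A$ and every such $Q$ under an explicit damping condition. When all processors use the same weights, this is the condition of Wang, Meng and Yong for a single splitting, although the splittings need not contract in any common norm. Both convergence results come with explicit rates. They also hold in mean square for random weights with conditional mean $Q$, if the schedule is fixed beforehand.

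**Keywords** Parallel multisplitting · Asynchronous iteration · Non-Hermitian matrix · Numerical range · Convergence

**Mathematics Subject Classifications (2020)** 65F10 · 65Y05 · 15A60

## 1 Introduction and preliminaries

Consider the linear system
$$Ax=b, \tag{1.1}$$
where $A\in C^{n\times n}$ is positive definite, that is, its Hermitian part $H=\frac12(A+A^*)$ is positive definite. Put $S=\frac12(A-A^*)$. The multisplitting method of O'Leary and White [12] gives a splitting $A=M_i-N_i$ to each of $m$ processors and iterates
$$M_iy_i^{(k)}=N_ix^{(k)}+b,\qquad x^{(k+1)}=\sum_{i=1}^mE_iy_i^{(k)}, \tag{1.2}$$
with nonnegative diagonal weights $E_i$ that sum to $I$. In its asynchronous versions the processors do not wait for each other, and the weights may differ from one processor to another [1, 3]. The convergence theory of these versions usually rests on one of two properties:

- an entrywise comparison, available when $A$ is an M-matrix or an H-matrix [3, 5, 7];
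- one norm that no local step increases, available when $A$ is Hermitian positive definite [4].

The analyses of randomized relaxation in [8, 10] concern the same classes. Row projection methods [11] obtain a common norm for general $A$, but they amount to working with $AA^*$, whose condition number is the square of that of $A$.

For non-Hermitian positive definite $A$, single splittings were studied in [2, 15, 19] and synchronous multisplittings in [16, 20]. The asynchronous HSS iteration in [9] is analysed by entrywise comparison. The work closest to ours is that of Wang, Meng and Yong [16]. They showed that a Hermitian positive definite $M$ satisfies $\|M^{-1/2}(M-A)M^{-1/2}\|_2<1$ if and only if
$$M\succ\tfrac12\widehat H,\qquad \widehat H=H+S^*H^{-1}S. \tag{1.3}$$
The norm in which such a splitting contracts depends on $M$. Accordingly, their methods either merge the splittings into one, or minimize the residual in the norm of a main splitting. Both devices synchronize the processors at every step. The difficulty is real: we shall see that splittings satisfying (1.3) can diverge when applied in turn.

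Our purpose is to determine when multisplitting with scalar weights converges for this class of matrices without synchronization. Let $q_{ij}$ be the weight that processor $i$ gives to processor $j$, and assume that $Q=(q_{ij})$ is stochastic and irreducible. The answer involves two angles $\alpha,\theta$ of $A$ and two constants $\psi,\tau$ of $Q$, defined below.

- With exact local solves on subspaces that span $C^n$, the asynchronous method converges if $\alpha+\psi<\pi/2$. For every pair $(A,Q)$ with $\alpha+\psi>\pi/2$, some such family of complex subspaces makes the synchronous method diverge (Theorems 3.5 and 3.7).
- With Hermitian splittings, the asynchronous method converges for every $A$ and $Q$ if $M_i\succ(\frac12+12\tau\sec\theta)\widehat H$. For the weights $E_i=p_iI$ in (1.2) we have $\tau=0$, so (1.3) itself suffices (Theorem 3.3 and Corollary 3.4). In the worst case over matrices with a given $\theta\ge\pi/3$, the condition is necessary up to an absolute constant (Theorem 3.9).
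- The same threshold $\alpha+\psi=\pi/2$ decides whether Hermitian splittings need ever stronger damping when the averaging is slowed down (Theorem 3.10).

To our knowledge, no earlier convergence theorem for asynchronous multisplitting covers this class of matrices. We do not decide the case $\alpha+\psi=\pi/2$ for exact local solves.

Our proofs construct a separate norm for each processor. Several ingredients are known. Contraction in a block maximum norm is the standard route to asynchronous convergence [7]. The map (3.3) below is a second moment operator of the kind used for Markov jump systems [6], and the insensitivity of cone-preserving systems to delays is known in control theory [13]. The angle $\psi$ expresses the sector condition for Markov chains [14]. It is called the essential phase in [18], where sums of phases give conditions for synchronization. For the phases of a matrix and of Kronecker products, see [17]. Our main step is to test the equation for the norms against its own solution in a bilinear form built from $A^{-1}$.

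We now fix the notation. For Hermitian matrices, $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semidefinite (definite). We write $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_H^2=x^*Hx$ and $x_*=A^{-1}b$. The eigenvalues of $H^{-1}S$ have the form $\mathrm i\tan\theta_l$ with $-\pi/2<\theta_1\le\dots\le\theta_n<\pi/2$. Set
$$\alpha=\theta_n-\theta_1,\qquad \theta=\max_l|\theta_l|. \tag{1.4}$$
Thus $\alpha$ is the angle under which the numerical range of $A$ is seen from the origin, and $\tan\theta=\rho(H^{-1}S)$. For real $A$ we have $\alpha=2\theta$.

Throughout, $m\ge2$, $Q$ is an irreducible row-stochastic matrix of order $m$, and $L=I-Q$. Let $p$ be the positive probability vector with $p^TQ=p^T$. On $C^m$ we use the inner product $\langle f,g\rangle=\sum_ip_i\overline{f_i}g_i$ and its norm $\|f\|$. The space $C_0^m$ of vectors orthogonal to the constants is invariant under $Q$. The number $\langle f,Lf\rangle$ does not change when a constant is added to $f$, and
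$$\operatorname{Re}\langle f,Lf\rangle=\tfrac12\sum_{i,j}p_iq_{ij}|f_i-f_j|^2$$
is positive for nonconstant $f$. Hence $L$ is invertible on $C_0^m$. With $f$ ranging over the unit vectors of $C_0^m$, define
$$\gamma=\min_f\operatorname{Re}\langle f,Lf\rangle,\qquad \psi=\max_f|\arg\langle f,Lf\rangle|,\qquad \tau=\max_f\|QL^{-1}f\|. \tag{1.5}$$
Then $0<\gamma\le2$ and $0\le\psi<\pi/2$. Since $Q$ is real, both arguments $\pm\psi$ are attained. We have $\psi=0$ exactly when $Q$ is reversible, that is, $p_iq_{ij}=p_jq_{ji}$ for all $i,j$. We have $\tau=0$ exactly when every row of $Q$ equals $p^T$.

Section 2 states the algorithms, Section 3 proves the convergence and divergence theorems, and Section 4 works out two examples.

## 2 Parallel algorithms

Processor $i$ is given a subspace $V_i$, the range of a matrix $Z_i$ of full column rank, and a nonsingular local matrix $M_i$. We always assume that $V_1+\dots+V_m=C^n$, and we put
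$$P_i=Z_iM_i^{-1}Z_i^*. \tag{2.1}$$
The choice $Z_i=I$ gives a splitting $A=M_i-N_i$. Taking some columns of $I$ gives a block method, with or without overlap.

A *schedule* specifies, for each $k\ge1$, a set $J_k$ of active processors and integers $0\le s_{ij}(k)\le k-1$. The number $s_{ij}(k)$ is the time of the data from processor $j$ that processor $i$ uses at step $k$. As usual [7], we assume only that each $i$ belongs to infinitely many $J_k$ and that $s_{ij}(k)\to\infty$.

The weights $\xi_{ij}^{(k)}$ used at step $k$ satisfy
$$\xi_{ij}^{(k)}\ge0,\qquad\sum_j\xi_{ij}^{(k)}=1,\qquad \mathbb E\big(\xi_{ij}^{(k)}\mid\text{weights of the earlier steps}\big)=q_{ij}. \tag{2.2}$$
The basic case is $\xi_{ij}^{(k)}=q_{ij}$. Then all expectations below can be dropped, and the estimates hold for all schedules simultaneously. If the weights are random, the schedule is arbitrary but fixed beforehand.

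**(I)** Let the $M_i$ be Hermitian, and let $\omega>0$ be such that
$$M_i\succeq\omega^{-1}Z_i^*\widehat HZ_i,\qquad i=1,\dots,m. \tag{2.3}$$
This is equivalent to $P_i\preceq\omega\widehat H^{-1}$ with $M_i\succ0$, since both say that $\|\widehat H^{1/2}Z_iM_i^{-1/2}\|_2^2\le\omega$.

**Algorithm 2.1**

Choose $x_1^{(0)},\dots,x_m^{(0)}$ and put $y_i^{(0)}=x_i^{(0)}-P_i(Ax_i^{(0)}-b)$. For $k=1,2,\dots$, do

*Step 1.* For $i\in J_k$, form in parallel
$$x_i^{(k)}=\sum_{j=1}^m\xi_{ij}^{(k)}y_j^{(s_{ij}(k))}.$$

*Step 2.* For $i\in J_k$, compute in parallel
$$y_i^{(k)}=x_i^{(k)}-P_i\big(Ax_i^{(k)}-b\big),$$
and send it to the processors $j$ with $q_{ji}>0$.

*Step 3.* For $i\notin J_k$, keep $x_i^{(k)}=x_i^{(k-1)}$ and $y_i^{(k)}=y_i^{(k-1)}$.

**(II)** Let the local problems be solved exactly:
$$M_i=Z_i^*AZ_i,\qquad i=1,\dots,m. \tag{2.4}$$
These matrices are positive definite and hence nonsingular.

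**Algorithm 2.2**

Carry out Steps 1–3 with the local matrices (2.4). Thus $y_i^{(k)}$ is the unique point of $x_i^{(k)}+V_i$ whose residual is orthogonal to $V_i$.

**Remark** We call a method *synchronous* if $J_k=\{1,\dots,m\}$, $s_{ij}(k)=k-1$ and $\xi_{ij}^{(k)}=q_{ij}$. With $Z_i=I$ and $q_{ij}=p_j$, the synchronous Algorithm 2.1 is (1.2) with $E_j=p_jI$. A subspace $V_i$ may consist of many mutually uncoupled blocks of a sparse matrix, in the spirit of the conjugate splittings of [16]. Its local problem then splits further. Each processor stores and sends a whole vector of length $n$. This is a cost of the methods, and it is the reason why the necessary condition of Chazan and Miranker [5], which concerns componentwise delays, does not apply.

We measure progress by the *depth* $\nu_i(k)$. It is defined by $\nu_i(0)=0$, by $\nu_i(k)=\nu_i(k-1)$ for $i\notin J_k$, and by
$$\nu_i(k)=1+\min\{\nu_j(s_{ij}(k)):q_{ij}>0\},\qquad i\in J_k.$$
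In the synchronous case $\nu_i(k)=k$. For every schedule $\nu_i(k)\to\infty$. Indeed, if all depths are at least $\nu$ from some time on, then eventually only such data are read, and each processor thereafter attains and keeps depth at least $\nu+1$.

## 3 Analysis of convergence

We shall prove estimates of the form
$$\mathbb E\|x_i^{(k)}-x_*\|_H^2\le\frac{C}{p_i}(1-\delta)^{\nu_i(k)}\max_j\|x_j^{(0)}-x_*\|_H^2. \tag{3.1}$$
An algorithm is called *convergent* if there are $C$ and $0<\delta<1$ such that (3.1) holds for all starting vectors, all schedules and all weights (2.2). The synchronous method is called *divergent* if its iteration matrix has spectral radius greater than one.

For nonsingular $F$, the substitution $x=Fx'$ replaces $A,b,Z_i$ by $F^*AF,F^*b,F^{-1}Z_i$ and leaves $M_i$ unchanged. It preserves the algorithms, the angles $\theta_l$, the $H$-norm of the error, and all hypotheses and constants in the theorems below. Choose $F_0$ with $F_0^*HF_0=I$ and $F_0^*SF_0=\operatorname{diag}(\mathrm i\tan\theta_l)$, and take $F=F_0\operatorname{diag}(\cos\theta_l)$. In the lemmas and proofs we may therefore assume that
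$$D:=A^{-1}=\operatorname{diag}(d_l),\qquad d_l=1-\mathrm i\tan\theta_l=e^{-\mathrm i\theta_l}\sec\theta_l. \tag{3.2}$$
Then
$$\widehat H=I,\qquad D+D^*=2I,\qquad H^{-1}=DD^*,\qquad 1\le|d_l|\le\sec\theta.$$
We write $|D|=\operatorname{diag}(|d_l|)$. The residuals $r_i^{(k)}=Ax_i^{(k)}-b$ satisfy $\|r_i^{(k)}\|_2=\|x_i^{(k)}-x_*\|_H$ and, for $i\in J_k$,
$$r_i^{(k)}=\sum_j\xi_{ij}^{(k)}R_jr_j^{(s_{ij}(k))},\qquad R_j=I-AP_j.$$

By a *tuple* we mean $X=(X_1,\dots,X_m)$ with Hermitian $X_i\in C^{n\times n}$. Tuples are ordered componentwise, and a single matrix is identified with a constant tuple. Put $(QX)_i=\sum_jq_{ij}X_j$ and
$$\Psi(X)_i=\sum_jq_{ij}R_jX_jR_j^*. \tag{3.3}$$

**Lemma 3.1** *Let $0\le\delta<1$. Suppose that, for every $z\ge1-\delta$, every tuple $U\succeq0$ with*
$$zU=\Psi(U)+zI \tag{3.4}$$
*satisfies $\sum_ip_i\operatorname{tr}U_i\le C\max\{1,z\}$. Then (3.1) holds. Moreover, the algorithm is convergent even if $\delta=0$.*

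*Proof* The linear map $\Psi$ preserves the order. In the norm $\max_i\|X_i\|_2$, whose unit ball is $-I\preceq X\preceq I$, the norm of $\Psi^k$ is therefore attained at $I$. If $\rho$ is the spectral radius of $\Psi$, it follows that $\sum_i\operatorname{tr}\Psi^k(I)_i\ge\rho^k$. For $z>\rho$ the tuple
$$U(z)=\sum_{k\ge0}z^{-k}\Psi^k(I)$$
is positive semidefinite and solves (3.4), and $\sum_i\operatorname{tr}U(z)_i\ge(1-\rho/z)^{-1}$. If $\rho\ge1-\delta$, letting $z\downarrow\rho$ contradicts the hypothesis. Hence $\rho<1-\delta$.

Fix $z\in(\rho,1]$ and put $U=U(z)$, so that $U\succeq I$ and $\Psi(U)\preceq zU$. Let $c=\max_j\|r_j^{(0)}\|_2^2$ and $X_i^{(k)}=\mathbb E\,r_i^{(k)}r_i^{(k)*}$. We claim that
$$X_i^{(k)}\preceq c\,z^{\nu_i(k)}U_i.$$
This holds for $k=0$, and it persists for inactive processors. For a convex combination of vectors, the Cauchy–Schwarz inequality gives $(\sum\xi_jv_j)(\sum\xi_jv_j)^*\preceq\sum\xi_jv_jv_j^*$. So for $i\in J_k$, by (2.2) and induction,
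$$X_i^{(k)}\preceq\sum_jq_{ij}R_jX_j^{(s_{ij}(k))}R_j^*\preceq c\,z^{\nu_i(k)-1}\Psi(U)_i\preceq c\,z^{\nu_i(k)}U_i.$$
Now take traces. The choice $z=1-\delta$ gives (3.1), because $\operatorname{tr}U_i\le C/p_i$. Any $z\in(\rho,1)$ gives the last assertion. □

The norm belonging to processor $i$ is thus $(r^*U_i^{-1}r)^{1/2}$. To estimate $U$, we introduce the bilinear form
$$[X,Y]=\sum_ip_i\operatorname{tr}(X_iDY_iD^*)=\sum_{l,t=1}^nd_l\overline{d_t}\,\langle X_{lt},Y_{lt}\rangle, \tag{3.5}$$
where $X_{lt}\in C^m$ collects the $(l,t)$ entries of $X_1,\dots,X_m$. We also use the norms
$$\|X\|^2=\sum_ip_i\|X_i\|_F^2,\qquad \|X\|_D^2=\sum_ip_i\big\||D|^{1/2}X_i|D|^{1/2}\big\|_F^2=\sum_{l,t}|d_ld_t|\,\|X_{lt}\|^2.$$
Finally, let $X_0=\sum_ip_iX_i$ and $\widetilde X=X-X_0$. This decomposition is orthogonal for both norms, and $\|X\|\le\|X\|_D$.

**Lemma 3.2** *The form (3.5) is real and has the following properties.*

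*(a) $[X,Y]\ge0$ if $X,Y\succeq0$.*

*(b) $|[X,Y]|\le\|X\|_D\|Y\|_D$ and $[X,Y]=[X_0,Y_0]+[\widetilde X,\widetilde Y]$.*

*(c) If $\alpha+\psi\le\pi/2$, then every tuple $X$ satisfies $[X,X]\ge0$ and*
$$[X,LX]\ge\gamma\,\frac{\cos(\alpha+\psi)}{\cos\psi}\,\|\widetilde X\|_D^2.$$

*Proof* The trace of a product of two Hermitian matrices is real, and it is nonnegative if both are positive semidefinite. This gives reality and (a). Part (b) follows from the second expression in (3.5).

For (c), write $d_l\overline{d_t}=|d_ld_t|e^{\mathrm i\varphi}$, where $|\varphi|\le\alpha\le\pi/2$. Every term of $[X,X]$ then has nonnegative real part. The number $w=\langle X_{lt},LX_{lt}\rangle$ satisfies $|\operatorname{Im}w|\le\tan\psi\operatorname{Re}w$ and $\operatorname{Re}w\ge\gamma\|\widetilde X_{lt}\|^2$. Also
$$\operatorname{Re}(e^{\mathrm i\varphi}w)\ge(\cos\alpha-\sin\alpha\tan\psi)\operatorname{Re}w=\frac{\cos(\alpha+\psi)}{\cos\psi}\operatorname{Re}w.$$
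Multiply by $|d_ld_t|$ and sum over $l,t$. □

We first treat Hermitian splittings, for which no restriction on the angles is needed.

**Theorem 3.3** *Let the Hermitian matrices $M_i$ satisfy (2.3), and suppose that*
$$\sigma:=2-\omega(1+24\tau\sec\theta)>0.$$
*Put $\mu=\lambda_{\min}(\sum_ip_iP_iH)$. Then Algorithm 2.1 is convergent, and (3.1) holds with*
$$\delta=\frac{\sigma\mu}{3},\qquad C=\frac{3n\sec\theta}{\delta}.$$

*Proof* We have $\mu>0$ because the $V_i$ span $C^n$. In the form (3.2), $0\preceq P_i\preceq\omega I$ with $\omega<2$, and $\sum_ip_iP_i\succeq\mu H^{-1}\succeq\mu I$. Thus $\mu\le\omega$ and
$$\delta\le\frac{\sigma(2-\sigma)}{3(1+24\tau\sec\theta)}\le\frac1{3(1+\tau)}. \tag{3.6}$$
Let $z\ge1-\delta$, and let $U\succeq0$ solve (3.4). Define
$$\Delta_i=U_i-R_iU_iR_i^*=AP_iU_i+U_iP_iA^*-AP_iU_iP_iA^*,\qquad \mathcal E=\sum_ip_i\operatorname{tr}(U_iP_iU_i).$$
The skew-Hermitian part of $D$ cancels when $\Delta_i$ is tested against $U_i$:
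$$\operatorname{tr}(U_iD\Delta_iD^*)=\operatorname{tr}\big(U_iP_iU_i(D^*+D-P_i)\big)\ge(2-\omega)\operatorname{tr}(U_iP_iU_i).$$
Next, $\|P_iU_i\|_F^2\le\omega\operatorname{tr}(U_iP_iU_i)$. The matrices $A$ and $|D|^{1/2}A$ have spectral norm at most one, so
$$\|\Delta_i\|_F\le(2+\omega)\|P_iU_i\|_F,\qquad \big\||D|^{1/2}\Delta_i|D|^{1/2}\big\|_F\le(2\sqrt{\sec\theta}+\omega)\|P_iU_i\|_F.$$
Together these give
$$[U,\Delta]\ge(2-\omega)\mathcal E,\qquad\|\Delta\|^2\le16\omega\mathcal E,\qquad\|\Delta\|_D^2\le16\omega\sec\theta\,\mathcal E. \tag{3.7}$$

Equation (3.4) reads $zU=Q(U-\Delta)+zI$. Its mean and its remaining part are
$$\Delta_0=(1-z)U_0+zI,\qquad (zI-Q)\widetilde U=-Q\widetilde\Delta. \tag{3.8}$$
Suppose that $f,g\in C_0^m$ and $(zI-Q)f=-Qg$. If $z\ge1$, then
$$f=-QL^{-1}\cdot L\big(L+(z-1)I\big)^{-1}g.$$
Since $\operatorname{Re}\langle h,Lh\rangle\ge0$, we have $\|Lh\|\le\|Lh+(z-1)h\|$ for all $h$, and so $\|f\|\le\tau\|g\|$. If $1-\delta\le z<1$, the identity $zI-Q=zL-(1-z)Q$ gives $zf=QL^{-1}((1-z)f-g)$. Hence
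$$\big(1-(1+\tau)(1-z)\big)\|f\|\le\tau\|g\|,$$
and (3.6) gives $\|f\|\le\frac32\tau\|g\|$. Applying these bounds to each entry of the second equation in (3.8), we obtain
$$\|\widetilde U\|\le\tfrac32\tau\|\Delta\|,\qquad\|\widetilde U\|_D\le\tfrac32\tau\|\Delta\|_D. \tag{3.9}$$
By Lemma 3.2(b), (3.7) and (3.9),
$$[U_0,\Delta_0]=[U,\Delta]-[\widetilde U,\widetilde\Delta]\ge(2-\omega-24\tau\omega\sec\theta)\mathcal E=\sigma\mathcal E. \tag{3.10}$$

Let $u=\|U_0D\|_F=\|U_0D^*\|_F$, so that $u^2=\operatorname{tr}(U_0H^{-1}U_0)$. The triangle inequality, (3.7) and (3.9) yield
$$\sqrt\mu\,u\le\Big(\sum_ip_i\|P_i^{1/2}U_0\|_F^2\Big)^{1/2}\le\sqrt{\mathcal E}+\sqrt\omega\,\|\widetilde U\|\le(1+6\tau\omega)\sqrt{\mathcal E}. \tag{3.11}$$
Since $6\tau\omega<\frac12$, (3.10) and (3.11) give $[U_0,\Delta_0]\ge\frac49\sigma\mu u^2=\frac43\delta u^2$.

On the other hand, $0\le[U_0,U_0]\le u^2$ and $[U_0,I]\le u\|D\|_F$. So the first equation in (3.8) gives
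$$[U_0,\Delta_0]\le\max\{1-z,0\}\,u^2+zu\sqrt n\sec\theta. \tag{3.12}$$
As $1-z\le\delta$, we conclude that $u\le3z\sqrt n\sec\theta/\delta$. Therefore $\operatorname{tr}U_0\le\sqrt n\,\|U_0\|_F\le\sqrt n\,u\le Cz$, and Lemma 3.1 applies. □

**Corollary 3.4** *Let $q_{ij}=p_j>0$ for all $i,j$, and let $A=M_i-N_i$ with Hermitian $M_i\succ\frac12(H+S^*H^{-1}S)$. Then Algorithm 2.1 is convergent.*

*Proof* Here $\tau=0$, and (2.3) holds with $Z_i=I$ and some $\omega<2$. □

**Remark** The matrix $\widehat H$ need not be formed. Since $\widehat H\preceq\sec^2\theta\,H$, the choice
$$M_i=(1+24\tau\sec\theta)\sec^2\theta\;Z_i^*HZ_i$$
satisfies the hypotheses of Theorem 3.3 with $\sigma=1$. It uses only local blocks of $H$ and one scalar factor, and upper bounds for $\theta$ and $\tau$ suffice for convergence.

We turn to exact local solves, where there is no damping parameter.

**Theorem 3.5** *Suppose that $\alpha+\psi<\pi/2$, and put $\mu=\lambda_{\min}\big(\sum_ip_iZ_i(Z_i^*HZ_i)^{-1}Z_i^*H\big)$. Then Algorithm 2.2 is convergent, and (3.1) holds with*
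$$\delta=\frac{\gamma\mu\cos\theta}{3}\cdot\frac{\cos(\alpha+\psi)}{\cos\psi},\qquad C=\frac{3n\sec\theta}{\delta}.$$

*Proof* The number $\mu$ is the smallest eigenvalue of an average of $H$-orthogonal projectors whose ranges span $C^n$. Hence $0<\mu\le1$ and $0<\delta\le\frac23$.

Let $z\ge1-\delta$, let $U\succeq0$ solve (3.4), and put $W_i=R_iU_iR_i^*\succeq0$. By (2.4), $Z_i^*R_i=0$. Thus $W_iZ_i=0$, $W_iP_i=0$ and $P_i^*W_i=0$. Since $DR_i=D-P_i$,
$$\operatorname{tr}(W_iDW_iD^*)=\operatorname{tr}\big(W_i(D-P_i)U_i(D-P_i)^*\big)=\operatorname{tr}(W_iDU_iD^*).$$
So $[W,W]=[W,U]$. Testing the equation $zU=QW+zI$ against $W$, and using Lemma 3.2(a) and (b), we find
$$[W,LW]=(1-z)[W,W]+z[W,I]\le\delta\|W\|_D^2+z\sqrt n\sec\theta\,\|W\|_D. \tag{3.13}$$

We next show that $W$ is far from a constant tuple. Let $G=|D|^{-1}$, so that $H\preceq G\preceq\sec\theta\,H$. The orthogonal projectors $\Pi_i=G^{1/2}Z_i(Z_i^*GZ_i)^{-1}Z_i^*G^{1/2}$ satisfy
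$$\sum_ip_i\Pi_i\succeq\cos\theta\;G^{1/2}\Big(\sum_ip_iZ_i(Z_i^*HZ_i)^{-1}Z_i^*\Big)G^{1/2}\succeq\mu\cos\theta\;G^{1/2}H^{-1}G^{1/2}\succeq\mu\cos\theta\,I.$$
Put $Y_i=G^{-1/2}W_iG^{-1/2}$. Then $Y_i\Pi_i=0$, and the Cauchy–Schwarz inequality gives
$$\|Y_0\|_F^2=\sum_ip_i\operatorname{tr}\big(Y_i(I-\Pi_i)Y_0\big)\le\|Y\|\,(1-\mu\cos\theta)^{1/2}\,\|Y_0\|_F.$$
Therefore
$$\|\widetilde W\|_D^2=\|Y\|^2-\|Y_0\|_F^2\ge\mu\cos\theta\,\|W\|_D^2.$$
Lemma 3.2(c) now gives $[W,LW]\ge3\delta\|W\|_D^2$. By (3.13), $\|W\|_D\le z\sqrt n\sec\theta/(2\delta)$. Finally $U_0=I+W_0/z$, so
$$\operatorname{tr}U_0\le n+\frac{n\sec\theta}{2\delta}\le C.$$
Lemma 3.1 completes the proof. □

**Remark** The number $\mu$ in Theorem 3.5 is the usual stability constant of the weighted decomposition for the Hermitian problem with matrix $H$. The skew-Hermitian part enters $\delta$ only through the angles. The factor $n$ in $C$ adds $O(\delta^{-1}\log n)$ to the depth needed for a given accuracy. We do not know whether it can be removed.

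The converse results come from one construction. For vectors $w_1,\dots,w_m\in C^n$ write $(Qw)_i=\sum_jq_{ij}w_j$, and for a number $\lambda$ put
$$v_i=D\big((Qw)_i-\lambda w_i\big).$$
Suppose that
$$P_i(Qw)_i=v_i,\qquad i=1,\dots,m. \tag{3.14}$$
Then $R_i(Qw)_i=\lambda w_i$, and the synchronous method has the solution $r_i^{(k)}=\lambda^k(Qw)_i$. It is therefore divergent if $|\lambda|>1$ and $Qw\ne0$. Below, $e_l$ denotes a coordinate vector of $C^n$.

**Lemma 3.6** *Let $K=I$ or $K=Q$, let $l\ne t$, and let $g\in C^m$ and real numbers $c_1,\dots,c_m$ satisfy*
$$\sum_ip_ic_i+\operatorname{Re}\big(\overline{d_l}d_t\langle Kg,Lg\rangle\big)<0. \tag{3.15}$$
*For every sufficiently small $\varepsilon>0$ there are $\lambda$ with $|\lambda|>1$ and vectors $w_i=(1+O(\varepsilon))e_l+\sqrt\varepsilon\,g_ie_t$ such that*
$$(Kw)_i^*v_i=\varepsilon c_i,\qquad\|v_i\|_2^2=\varepsilon|d_t|^2|(Lg)_i|^2+O(\varepsilon^2).$$
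*In particular $Qw\ne0$.*

*Proof* We seek $\lambda=1+\varepsilon s$ and $w_i=(1+\varepsilon f_i)e_l+\sqrt\varepsilon\,g_ie_t$, with $s\in C$ and $f\in C_0^m$. Then
$$v_i=-\varepsilon d_l\big((Lf)_i+s+\varepsilon sf_i\big)e_l-\sqrt\varepsilon\,d_t\big((Lg)_i+\varepsilon sg_i\big)e_t.$$
After division by $-\varepsilon$, the equations $(Kw)_i^*v_i=\varepsilon c_i$ become
$$d_l\,\overline{(1+\varepsilon(Kf)_i)}\,\big((Lf)_i+s+\varepsilon sf_i\big)+d_t\,\overline{(Kg)_i}\,\big((Lg)_i+\varepsilon sg_i\big)+c_i=0.$$
They are polynomial in $\varepsilon$ and in the real and imaginary parts of $f$ and $s$. At $\varepsilon=0$ they are affine in $(f,s)$. Their linear part $(f,s)\mapsto d_l(Lf+s\mathbf 1)$ is a bijection from $C_0^m\times C$ onto $C^m$. By the implicit function theorem they have a solution $(f(\varepsilon),s(\varepsilon))$ that is smooth near $\varepsilon=0$.

Averaging the equations at $\varepsilon=0$ with the weights $p_i$, and using $\operatorname{Re}d_l=1$, we obtain
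$$|d_l|^2\operatorname{Re}s(0)=-\sum_ip_ic_i-\operatorname{Re}\big(\overline{d_l}d_t\langle Kg,Lg\rangle\big)>0.$$
Thus $|\lambda|>1$ for small $\varepsilon>0$. The formula for $v_i$ gives the assertion about its norm. □

**Theorem 3.7** *Let $A$ and $Q$ satisfy $\alpha+\psi>\pi/2$. Then there are subspaces $V_1,\dots,V_m$ spanning $C^n$ for which the synchronous Algorithm 2.2 is divergent.*

*Proof* Since $\psi<\pi/2$, we have $\alpha>0$ and $n\ge2$. Choose a nonconstant $g$ with $\arg\langle g,Lg\rangle=\psi$. Take $K=I$, $l=n$, $t=1$ and $c_i=0$. The number $\overline{d_n}d_1\langle g,Lg\rangle$ has argument $\alpha+\psi\in(\pi/2,3\pi/2)$, so (3.15) holds.

Let $V_i$ be the orthogonal complement of the vector $w_i$ from Lemma 3.6. Then $v_i\in V_i$, and $(Qw)_i-Av_i=\lambda w_i$ is orthogonal to $V_i$. These two properties characterize the exact local solve, so (3.14) holds. As $g$ is nonconstant, the $w_i$ are not all parallel when $\varepsilon$ is small. Hence the $V_i$ span $C^n$. □

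**Remark** By Theorems 3.5 and 3.7, the weights for which Algorithm 2.2 converges for all subspaces and all matrices with $\alpha<\pi/2$ are exactly the reversible ones. The subspaces in Theorem 3.7 are complex. If $A$ is real, separating real and imaginary parts gives a real example for $\operatorname{diag}(A,A)$, which has the same angles.

Large overlapping subspaces are not essential. Restrict the example to $\operatorname{span}\{e_1,e_n\}$, where $A$ becomes a matrix $A_2$ of order two and $V_i$ becomes a line spanned by a vector $z_i$. The matrix $Z=(z_1,\dots,z_m)$ has rank two. For $\eta>0$, the matrix
$$A'=Z^*A_2Z+\eta e^{\mathrm i\theta_1}I$$
is positive definite of order $m$, with opening angle at most $\alpha$. Let processor $i$ relax only the $i$th unknown of a system with matrix $A'$. At $\eta=0$, the local error propagation matrices of the two problems satisfy $ZT_i'=T_iZ$, so $\lambda$ is an eigenvalue of the new synchronous iteration matrix. By continuity, this point relaxation is divergent for small $\eta>0$.

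For Hermitian splittings the construction takes the following form.

**Lemma 3.8** *Let $g$ be nonconstant and $\chi=\langle Qg,Lg\rangle/\|Lg\|^2$. Suppose that, for some $l\ne t$,*
$$-\omega\,\frac{\cos\theta_t}{\cos\theta_l}\operatorname{Re}\big(e^{\mathrm i(\theta_l-\theta_t)}\chi\big)>1. \tag{3.16}$$
*Then there are splittings $A=M_i-N_i$ with Hermitian $M_i\succeq\omega^{-1}\widehat H$ for which the synchronous Algorithm 2.1 is divergent.*

*Proof* Condition (3.16) is (3.15) with $K=Q$ and $c_i=|d_t|^2|(Lg)_i|^2/\omega$. Increase every $c_i$ slightly, keeping (3.15), and apply Lemma 3.6. The positive semidefinite matrices $P_i=v_iv_i^*/(\varepsilon c_i)$ satisfy (3.14), and $\|P_i\|_2<\omega$ for small $\varepsilon$. Add a small positive multiple of $I$ to each $P_i$. Then $0\prec P_i\preceq\omega I$, and the spectral radius remains greater than one. Take $Z_i=I$ and $M_i=P_i^{-1}$. □

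**Theorem 3.9** *(a) Let $\alpha>0$ and $\omega>0$. There are $m$ and splittings $A=M_i-N_i$ with Hermitian $M_i\succeq\omega^{-1}\widehat H$ such that*
$$\rho\big(M_m^{-1}N_m\cdots M_1^{-1}N_1\big)>1.$$

*(b) Let $Q$ and $\theta\in[\pi/3,\pi/2)$ be given. There is a positive definite $A\in C^{2\times2}$ with this angle $\theta$ and the following property. If $\omega>2$ or $\omega\tau\sec\theta>8$, then the synchronous Algorithm 2.1 is divergent for some splittings with Hermitian $M_i\succeq\omega^{-1}\widehat H$.*

*Proof* (a) Let $(Qf)_i=f_{i-1}$, with indices modulo $m$, and let $g_j=\zeta^j$ with $\zeta=e^{2\pi\mathrm i/m}$. Then
$$\chi=\frac{\zeta}{1-\zeta}=-\frac12+\frac{\mathrm i}2\cot\frac\pi m,\qquad -\operatorname{Re}(e^{\mathrm i\alpha}\chi)=\frac12\Big(\cos\alpha+\sin\alpha\cot\frac\pi m\Big).$$
Since $0<\alpha<\pi$, (3.16) holds with $l=n$, $t=1$ and large $m$. The $m$th power of the synchronous iteration matrix is block diagonal, and its blocks are the cyclic rearrangements of $R_m\cdots R_1$. Each has the spectral radius of the product in (a), because $R_i=A(M_i^{-1}N_i)A^{-1}$.

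(b) If $\omega>2$, take $M_i=\omega^{-1}\widehat H$, for any $A$. The $R_i$ are then all equal, and their eigenvalues have squared moduli $1+\omega(\omega-2)\cos^2\theta_l>1$. Equal nonzero starting residuals show divergence.

For the other case, note that the possible values of $\chi$ are the numbers $\langle QL^{-1}f,f\rangle$ with unit vectors $f\in C_0^m$. This set is closed under conjugation, and the numerical radius of an operator is at least half its norm. So we can choose $\chi=|\chi|e^{\mathrm i\varphi}$ with $|\chi|\ge\tau/2$ and $0\le\varphi\le\pi$. Put
$$\theta_2=\theta,\qquad\theta_1=\tfrac12(\theta+\varphi-\pi),\qquad A=\operatorname{diag}(e^{\mathrm i\theta_1},e^{\mathrm i\theta_2}).$$
Then $|\theta_1|\le\pi/3\le\theta$ and $\theta_2-\theta_1+\varphi=\theta_1+\pi$. With $l=2$ and $t=1$, the left side of (3.16) equals
$$\omega|\chi|\sec\theta\cos^2\theta_1\ge\tfrac18\,\omega\tau\sec\theta.$$
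Lemma 3.8 completes the proof. □

**Remark** Part (a) shows that, whenever $\alpha>0$, the splittings satisfying (1.3) have no common contraction norm. It also shows that the weights in Corollary 3.4 cannot be allowed to vary freely with $k$, since weights equal to 0 or 1 can apply the splittings in turn. Part (b) shows that, for $\theta\ge\pi/3$, the bound $2/(1+24\tau\sec\theta)$ on $\omega$ in Theorem 3.3 is within a factor 97 of the best bound that depends only on $Q$ and $\theta$.

Finally, consider the slower weights $Q_\eta=(1-\eta)I+\eta Q$ with $0<\eta\le1$. They have the same $p$ and $\psi$ as $Q$, but their constant $\tau$ tends to infinity as $\eta\to0$.

**Theorem 3.10** *(a) Suppose that $\alpha+\psi\le\pi/2$, and that the Hermitian $M_i$ satisfy (2.3) with $\omega(1+16\sec\theta)<2$. Then Algorithm 2.1 with the weights $Q_\eta$ is convergent for every $\eta\in(0,1]$.*

*(b) Suppose that $\alpha+\psi>\pi/2$, and let $\omega>0$. For every sufficiently small $\eta$ there are splittings with Hermitian $M_i\succeq\omega^{-1}\widehat H$ for which the synchronous Algorithm 2.1 with the weights $Q_\eta$ is divergent.*

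*Proof* (a) The hypotheses do not depend on $\eta$, so it suffices to treat $Q$. Let $z\ge1$, and use the notation of the proof of Theorem 3.3. For such $z$, the proofs of (3.7)–(3.9), (3.11) and (3.12) require only $\omega<2$.

Let $Y$ be the tuple of mean zero with $(zI-Q)Y=\widetilde\Delta$. By (3.8), $\widetilde U=\widetilde\Delta-zY$. Lemma 3.2 and (3.7) give
$$[\widetilde U,\widetilde\Delta]=[\widetilde\Delta,\widetilde\Delta]-z\big([Y,LY]+(z-1)[Y,Y]\big)\le16\omega\sec\theta\,\mathcal E.$$
Hence $[U_0,\Delta_0]\ge\sigma'\mathcal E$, where $\sigma'=2-\omega(1+16\sec\theta)>0$. By (3.11) and (3.12),
$$\sigma'\mu u\le(1+6\tau\omega)^2z\sqrt n\sec\theta.$$
Since $\operatorname{tr}U_0\le\sqrt n\,u$, Lemma 3.1 applies with $\delta=0$.

(b) Choose $g$ with $\arg\langle g,Lg\rangle=\psi$. For the weights $Q_\eta$, the number $\chi$ in Lemma 3.8 is
$$\chi=\frac{\langle g,Lg\rangle}{\eta\|Lg\|^2}-1.$$
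As $\cos(\alpha+\psi)<0$, the left side of (3.16) with $l=n$ and $t=1$ tends to $+\infty$ as $\eta\to0$. □

## 4 Examples

**Example 4.1** Place $m\ge3$ processors on a ring, with
$$q_{i,i-1}=a,\qquad q_{i,i+1}=c,\qquad q_{ii}=1-a-c,$$
where $a,c\ge0$ and $0<a+c\le1$. The vector $p$ is uniform. The matrix $L$ is normal, with eigenvalues $(a+c)(1-\cos t)+\mathrm i(a-c)\sin t$ for $t=2\pi j/m$. Therefore
$$\gamma=(a+c)\Big(1-\cos\frac{2\pi}m\Big),\qquad\tan\psi=\frac{|a-c|}{a+c}\cot\frac\pi m. \tag{4.1}$$
For $a=c$, the critical angle of Algorithm 2.2 is $\alpha=\pi/2$, whatever the number of processors. This covers all real positive definite matrices with $\rho(H^{-1}S)<1$. It also covers all matrices $W+\mathrm iT$ with $W$ and $T$ Hermitian positive definite. For $c=0$, the critical angle is only $\pi/m$, however small $a$ is.

The case $a=1$ can be checked directly. Take $A=\operatorname{diag}(e^{\mathrm i\theta},e^{-\mathrm i\theta})$ and $V_j=\operatorname{span}\{(1,\zeta^j)^T\}$ with $\zeta=e^{2\pi\mathrm i/m}$. The range of $R_j$ is spanned by $w_j=(1,-\zeta^j)^T$, and $w_j^*A^{-1}R_j=w_j^*A^{-1}$. Thus $R_jw_{j-1}=\lambda w_j$, where
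$$|\lambda|=\left|\frac{w_j^*A^{-1}w_{j-1}}{w_j^*A^{-1}w_j}\right|=\frac{\cos(\theta-\pi/m)}{\cos\theta}.$$
This exceeds one exactly when $\alpha=2\theta>\pi/m$.

**Example 4.2** Consider the convection-diffusion equation
$$-\Delta u+\beta\cdot\nabla u=f \tag{4.2}$$
on the unit square, with zero boundary values and a constant real vector $\beta\ne0$. Let $A$ be the real matrix of any conforming Galerkin discretization. If $x$ is the coefficient vector of a complex discrete function $u$, then
$$x^*Hx=\int|\nabla u|^2,\qquad x^*Sx=\int\overline u\,\beta\cdot\nabla u.$$
Let $\kappa=\pm\sqrt2\,\pi\beta/|\beta|$, and let $\mathbf x=(x_1,x_2)$ denote the space variable. Applying the Poincaré inequality $\int|\nabla v|^2\ge2\pi^2\int|v|^2$ to $v=e^{-\mathrm i\kappa\cdot\mathbf x}u$ gives
$$2\operatorname{Im}\int\overline u\,\kappa\cdot\nabla u\le\int|\nabla u|^2.$$
Hence $\tan\theta\le|\beta|/(2\sqrt2\,\pi)$ on every mesh. Equality holds in the last display for $u=e^{\mathrm i\kappa\cdot\mathbf x}\sin\pi x_1\sin\pi x_2$. So $\tan\theta$ tends to this bound when the discrete spaces become dense in $H_0^1$.

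Define
$$\beta_*=2\sqrt2\,\pi\tan\Big(\frac\pi4-\frac\psi2\Big). \tag{4.3}$$
If $|\beta|<\beta_*$, Algorithm 2.2 converges on every mesh, for every spanning family of subspaces and every schedule. If $|\beta|>\beta_*$, then on all sufficiently fine meshes the synchronous method diverges for some family of complex subspaces. Table 1 evaluates (4.3) for the weights of Example 4.1.

**Table 1** The critical convection $\beta_*$ on a ring of $m$ processors, rounded from (4.1) and (4.3)

| Weights | $m=4$ | $m=8$ | $m=16$ |
|---|---|---|---|
| $a=c$ | 8.89 | 8.89 | 8.89 |
| $a=2c$ | 6.40 | 4.25 | 2.45 |
| $c=0$ | 3.68 | 1.77 | 0.88 |

With reversible weights, the convection that is safe for all decompositions does not depend on the number of processors. With any fixed bias around the ring, it decreases like $1/m$. For stronger convection, Algorithm 2.1 with the local matrices given after Corollary 3.4 still converges for every schedule.
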